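# The Red Queen Revisited

Claude

*Autonomous unpublished manuscript*

## An Elementary Proof of the Center of Mass Theorem for Pie Games

### ABSTRACT

Funes and Pujals described the coevolutionary (1+1) hill-climber on planar *pie games*, with mutations uniform in the unit disc, by a single vector: the center of mass of the winning mutations. The climber's velocity is proportional to this vector, and the Red Queen effect occurs exactly when the vector lies outside the winning region. Their argument rests on the central limit theorem, and completing it calls for a zero-one law as well. Here we give a proof that needs neither, and whose only limit theorem is the law of large numbers for bounded variables. One argument covers a center of mass that is zero, on a boundary ray, or in the losing region. Independently, we show that their teacher-learner algorithm avoids the Red Queen effect with positive probability in every symmetric pie game, but in one such game also suffers it with positive probability.

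**Categories and Subject Descriptors:** I.2.8 [Artificial Intelligence]: Problem Solving, Control Methods, and Search; G.3 [Probability and Statistics]: Stochastic processes

**General Terms:** Algorithms, Theory

**Keywords:** Coevolution, Red Queen effect, pie games, gambler's ruin.

## 1. INTRODUCTION

A coevolutionary algorithm judges its individuals only against each other. If the game is intransitive, a chain of victories can end in a defeat, and late generations may keep losing to early ones. Cliff and Miller [3] proposed detecting this *Red Queen effect* by playing individuals against their ancestors.

Watson and Pollack [11] introduced numbers games as a small setting for such failures, and these were studied further in [2, 4]. Funes and Pujals [6] extended the intransitive numbers game to the family of pie games. Their main result, Theorem 7 of [6], classifies the behavior of the hill-climber on this family by a center of mass.

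The difficult part is to show that defeats recur forever when the center of mass is not a winning move. In [6] this is split into cases and approached by normal approximation. The shortest complete argument we know in the literature for the underlying fact, that a centered walk keeps returning to every sector, is that of López Hernández and Wade [8, Corollary 2.10]. It combines the multivariate central limit theorem with the Hewitt–Savage zero-one law [7].

Here we replace both theorems by two observations. The climber cannot remain in a winning sector, by the gambler's ruin inequality. Once it has left, a fixed zigzag of winning moves takes it into a losing sector. Section 3 contains the whole proof. Section 4, which is independent of it, examines the teacher-learner claim for which [6] gives only a sketch.

## 2. PIE GAMES

*Definition 1.* Draw $k\ge1$ distinct lines through the origin of $\mathbb R^2$, and label the $2k$ open sectors alternately *positive* and *negative*. Let $C^+$ and $C^-$ be the unions of the positive and of the negative sectors. In the resulting *pie game*, $y'$ *beats* $y$ if $y'-y\in C^+$, *loses to* $y$ if $y'-y\in C^-$, and draws otherwise. The game is *symmetric* if $C^-=-C^+$, that is, if $k$ is odd.

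For example, the game of [11] has $k=3$ and $C^+=\{(a,b):ab(a+b)>0\}$.

### 2.1 The Hill-Climber

Let $B$ be the open unit disc.

*Definition 2.* The algorithm $C(1+1)$ repeatedly adds a uniform element of $B$ to its current point, and keeps the mutant unless it loses to that point. The *center of mass* $\mu$ is the centroid of $C^+\cap B$.

Draws have probability zero. Thus generation $n$ is $Y_n=Y_0+X_1+\dots+X_n$, where the steps are independent and identically distributed, and
$$|X_n|\le1,\qquad EX_n=p\mu,\qquad p=\operatorname{area}(C^+\cap B)/\pi>0 .$$
A step falls with positive probability in any open set that meets $C^+\cap B$. If only successful mutations are counted, as in the variant $C^*(1+1)$ of [6], all of this holds with $p=1$, and the proof below is unchanged.

### 2.2 Two Kinds of Failure

*Definition 3.* A run has the *Red Queen property* (RQ) if, for every $j$, infinitely many $Y_n$ lose to $Y_j$. It has the *random walk property* (RW) if $Y_n/n\to0$.

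NOTE. This is the meaning of RW used in the proofs of [6]. The formula printed in Definition 10 there averages positions instead of steps, and cannot be meant literally. Indeed, $\frac1n\sum_{j\le n}Y_j$ is $X_1$ plus a vector independent of $X_1$, so it does not tend to zero, even in probability, for any game.

## 3. PROGRESS OR RED QUEEN?

THEOREM 1 ([6, Theorem 7]). *In any pie game, with probability one, the algorithm $C(1+1)$:*

1. *is RW if and only if $\mu=0$;*
2. *satisfies $Y_n/n\to p\mu$, so it moves in the direction of $\mu$ with speed $p|\mu|$;*
3. *is RQ if and only if $\mu\notin C^+$.*

*Proof.* By the strong law of large numbers, almost surely $(Y_n-Y_j)/n\to p\mu$ for every $j$. This gives parts 1 and 2. If $\mu\in C^+$, then, as $C^+$ is an open cone, $Y_n$ beats $Y_j$ for all large $n$, and RQ fails.

Suppose from now on that $\mu\notin C^+$. A half-disc contains its centroid, so $k\ge2$ and every sector has angle less than $\pi$. Call a point *exposed* if its distance to $C^-$ is at most 1.

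LEMMA 2 (Exit). *From any starting point $z$, the walk almost surely reaches an exposed point.*

*Proof.* Points outside $C^+$ are already exposed, so let $z$ lie in a positive sector $A$. The edges of $A$ border $C^-$ and steps have length at most 1, so it suffices to show that the walk leaves $A$.

The sector $A$ is the intersection of two open half-planes, one of which misses $\mu$. Write that one as $\{h>0\}$, with $h$ linear of norm 1, so that $h(\mu)\le0$. For $M>h(z)$, let $\tau$ be the first time at which $h(Y_n)\notin(0,M)$. For some $\varepsilon>0$ a step has $h(X)>\varepsilon$ with positive probability. More than $M/\varepsilon$ such steps eventually occur in a row, so $\tau$ is almost surely finite. Since $X_i$ is independent of $\{\tau\ge i\}$,
$$E\,h(Y_{n\wedge\tau})=h(z)+p\,h(\mu)\,E(n\wedge\tau)\le h(z).$$
The values $h(Y_{n\wedge\tau})$ lie in $[-1,M+1]$, so letting $n\to\infty$ gives
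$$P\big(h(Y_\tau)\ge M\big)\le\frac{h(z)+1}{M}.$$
A walk that never leaves $A$ has $h(Y_\tau)\ge M$ for every $M$, which therefore has probability zero. ∎

LEMMA 3 (Zigzag). *There are $m\ge1$ and $\delta>0$ such that, from any exposed starting point, $P(Y_{2m}\in C^-)\ge\delta$.*

*Proof.* Let $K$ be a negative sector, and let $u,v$ be the vectors of length $1/2$ along its edges. Then $u+v\in K$, so for all large $m$ the closed disc of radius 2 about $m(u+v)$ lies in $K$.

Both $u$ and $v$ border $C^+\cap B$. Hence, with positive probability, the walk takes $m$ steps within $1/(2m)$ of $u$ and then $m$ steps within $1/(2m)$ of $v$. If it started within distance 1 of a point $w\in\overline K$, it ends within distance 2 of $w+m(u+v)$, and so in $w+K\subseteq K$. There are finitely many sectors $K$, so one choice of $m$ and $\delta$ serves for all. ∎

*End of the proof of Theorem 1.* Let $q$ be the supremum, over all starting points, of the probability of never entering $C^-$. Run the walk until it is exposed, and then for $2m$ more steps. It is now in $C^-$ with probability at least $\delta$. Otherwise, its chance of avoiding $C^-$ from here on is at most $q$. Therefore
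$$q\le(1-\delta)\,q,$$
and $q=0$.

For $j\le N$, the starting point of the walk $(Y_n-Y_j)_{n\ge N}$ is independent of its steps, so this walk almost surely enters $C^-$. This holds simultaneously for the countably many pairs $j\le N$, which is RQ. ∎

### 3.1 Comments

The argument in [6] treats $\mu=0$ separately from $\mu$ inside a sector, and leaves out a nonzero $\mu$ on an edge. For $\mu=0$, it also passes without justification from a lower bound on the probability of losing to an almost sure statement. Both gaps can be filled by applying [8, Corollary 2.10] to the centered walk $Y_n-np\mu$.

That repair is quick to quote, but it rests on the planar central limit theorem and the Hewitt–Savage law, in addition to the law of large numbers. The proof above keeps only the last of these, in the bounded case. It involves no variance, Gaussian measure or rescaling. Its one estimate is one-dimensional and linear, and it does not distinguish the ways in which $\mu$ can miss $C^+$.

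The ingredients are classical. The gambler's ruin computation and the repeated-trials inequality are textbook devices [5]. One-dimensional projections are used to locate recurrent directions in [8, Lemma 5.4]. MacPhee, Menshikov and Wade [9, 10] combine exit from wedges with irreducibility, in a much more delicate analysis of non-homogeneous lattice walks. What makes the present case short is that the edges of a losing sector are limits of winning moves, so the game itself supplies the zigzag.

Parts 1 and 2 make no use of the shape of $C^+$. They hold for any translation-invariant game in which the accepted mutations have positive area, with $\mu$ their centroid. The stronger recurrence property that Remark 8 of [6] quotes from the literature is not part of the theorem, and we neither use nor reprove it.

## 4. TEACHERS AND LEARNERS

Theorem 11 of [6] asserts that a teacher-learner algorithm is not RQ in any pie game. For symmetric games, we show that this is true with positive probability, but not always with probability one.

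*Definition 4.* The algorithm $TL(2,1)$ starts two teachers $T_0,T_1$ and a learner $L$ at the same point. Each round proposes independent uniform mutations $u_0,u_1,v\in B$ for them. The round is accepted if both new teachers beat the old learner and the new learner beats both new teachers.

Put $D_i=L-T_i$. In a symmetric game, acceptance means
$$D_i-u_i\in C^-,\qquad D_i-u_i+v\in C^+\qquad(i=0,1).\tag{1}$$
Let $L_n$ be the learner after $n$ accepted rounds.

THEOREM 4.

1. *In every symmetric pie game, with positive probability each $L_n$ beats all earlier learners.*
2. *There is a symmetric pie game with ten sectors in which, with positive probability, $(L_n)$ is RQ.*

Both parts come from confining the learner to a wedge.

LEMMA 5. *In a symmetric pie game, let $W$ be an acute open wedge made of consecutive sectors, the first and last of them positive (possibly the same one). There is $c>0$, depending only on the angle of $W$, such that the following has positive probability: infinitely many rounds are accepted, every step of the learner lies in $W$, and for all large $n$ the point $L_n-L_0$ is at distance at least $cn$ from both edge lines of $W$.*

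*Proof.* For $i=0,1$, let $t_i$ be the unit vector along edge $i$ of $W$, and $e_i$ its unit normal on the side of $W$. Write $D_i=s_it_i+a_ie_i$. Call the state *far* if $s_i\ge R$ and $0<a_i<1$ for both $i$. If $R$ is large enough, then in a far state only the sign of the $e_i$-coordinate matters in (1), which becomes
$$a_i<e_i\cdot u_i<a_i+e_i\cdot v\qquad(i=0,1).\tag{2}$$
This forces $v\in W$ and keeps each $a_i$ in $(0,1)$.

Consider first the process that accepts by rule (2) regardless of the $s_i$. Given the past, its next accepted triple is uniform among the solutions of (2) in $B^3$. By reflection, $t_i\cdot u_i$ has mean zero. The density of $v$ on $W\cap B$ is proportional to $g_0(e_0\cdot v)\,g_1(e_1\cdot v)$, where
$$g_i(x)=\operatorname{area}\{u\in B:a_i<e_i\cdot u<a_i+x\}.$$
We have $g_i(1)>0$, so rounds keep being accepted. Chords shorten away from the center, so $x\,g_i(1)\le g_i(x)\le g_i(1)$ on $[0,1]$. Hence the density of $v$ is at least $(e_0\cdot v)(e_1\cdot v)/\operatorname{area}(W\cap B)$.

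As $W$ is acute, $t_i\cdot v$ and $e_i\cdot v$ are positive on $W$. It follows that the four quantities $e_i\cdot v$ and $t_i\cdot(v-u_i)$ have conditional mean at least some $b>0$ depending only on the angle. The latter two are the increments of the $s_i$, and all four are bounded by 2 in absolute value.

Azuma's inequality [1] says that a martingale with $M_0=0$ and increments bounded by 4 satisfies $P(M_n\le-x)\le e^{-x^2/(32n)}$ for $x>0$. So, for $r>0$, each of the four sums over $n$ rounds is at most $bn/2-r$ with probability at most $e^{-b^2n/128-br/32}$. Fix $r$ so large that, with probability at least $1/2$, this never happens for any sum or any $n$. If we start from a far state with both $s_i\ge R+r$, then on this event the state stays far. The process then agrees with $TL(2,1)$, and the conclusion holds with $c=b/4$.

It remains to reach such a state. Take a very short $v\in W$ and $0<\eta<\min_i e_i\cdot v$. Put $D_i^0=0$ and $D_i^j=\frac j2t_i+\eta e_i$ for $j\ge1$. Then, for all $j\ge1$,
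$$D_i^j\in C^+,\qquad D_i^j-v\in C^-,\qquad u_i^j:=D_i^{j-1}-D_i^j+v\in B .$$
So the proposals $(u_0^j,u_1^j,v)$ satisfy (1) and lead from $D^{j-1}$ to $D^j$. After finitely many of them the state is far, with both $s_i>R+r$. All these conditions are open, so they also hold for a set of proposals of positive probability. ∎

*Proof of Theorem 4.* For $k=1$ the game is transitive, and part 1 is immediate. For $k\ge3$, the positive sectors have total angle $\pi$, so one of them is acute. Apply Lemma 5 to it. A sector is closed under addition, so $L_n-L_j\in W\subseteq C^+$ whenever $n>j$.

For part 2, take the constant $c$ for the angle $\pi/3$, and choose $\gamma\in(0,\pi/6)$ with $\sin\gamma<c$. Draw lines at the angles
$$0,\quad \gamma,\quad \pi/3-\gamma,\quad \pi/3,\quad 2\pi/3,$$
and make the sector $(0,\gamma)$ positive. Apply Lemma 5 to the wedge $W$ between the angles $0$ and $\pi/3$. For fixed $j$ and large $n$, the vector $L_n-L_j\in W$ has length at most $n$, and distance at least $cn-j>n\sin\gamma$ from both edge lines. It therefore lies in the negative sector $(\gamma,\pi/3-\gamma)$. So $L_n$ loses to $L_j$ for all large $n$. ∎

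## 5. CONCLUSIONS

The center of mass theorem for pie games needs no normal approximation and no zero-one law. When the center of mass is a winning move, the law of large numbers gives progress. In every other case the climber keeps coming close to a losing sector, and each approach carries a fixed chance of defeat.

Teachers can hold the learner to a wedge forever, but that wedge need not consist of winning moves. We have not determined whether $TL(2,1)$ avoids the Red Queen effect almost surely in six-sector games such as that of [11]. Nor have we considered the finite-archive algorithms of [6].

## 6. REFERENCES

[1] K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19:357–367, 1967.

[2] A. Bucci and J. B. Pollack. Focusing versus intransitivity: geometrical aspects of co-evolution. In *Proceedings of GECCO 2003*. Springer, 2003.

[3] D. Cliff and G. Miller. Tracking the Red Queen: measurements of adaptive progress in co-evolutionary simulations. In *Advances in Artificial Life*, LNCS 929, pages 200–218. Springer, 1995.

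[4] E. D. de Jong and J. B. Pollack. Ideal evaluation from coevolution. *Evolutionary Computation*, 12(2), 2004.

[5] R. Durrett. *Probability: Theory and Examples*. Cambridge University Press, 5th edition, 2019.

[6] P. Funes and E. Pujals. Intransitivity revisited: coevolutionary dynamics of numbers games. In *Proceedings of GECCO 2005*, pages 515–521. ACM, 2005.

[7] E. Hewitt and L. J. Savage. Symmetric measures on Cartesian products. *Transactions of the American Mathematical Society*, 80:470–501, 1955.

[8] A. López Hernández and A. R. Wade. Angular asymptotics for random walks. arXiv:2003.08108.

[9] I. M. MacPhee, M. V. Menshikov, and A. R. Wade. Moments of exit times from wedges for non-homogeneous random walks with asymptotically zero drifts. arXiv:0806.4561.

[10] I. M. MacPhee, M. V. Menshikov, and A. R. Wade. Angular asymptotics for multi-dimensional non-homogeneous random walks with asymptotically zero drift. arXiv:0910.1772.

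[11] R. Watson and J. B. Pollack. Coevolutionary dynamics in a minimal substrate. In *Proceedings of GECCO 2001*. Morgan Kaufmann, 2001.
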